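\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SAV}{\mathrm{SAV}}
\newcommand{\COST}{\mathrm{COST}}

\title{\bf Prefix Sharing Is Not a Pairwise Problem\\[4pt]
\large Worst-Case Limits of Layouts Chosen from Low-Order Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He showed that ordering the chunks of $m$ prompts for a prefix cache amounts to choosing one binary hierarchy on the prompts, and asked whether techniques from similarity-based clustering apply. We study every rule that chooses the hierarchy from the weights of the intersections of at most $d$ prompts. Rules may use randomness and unlimited computation, and our bounds are worst-case over prompts of unrestricted length. The best fraction of the optimal saving that such a rule can guarantee is exactly $\frac12$ for $d=2$, and $1-\Theta(1/d^2)$ in general. The remaining cost needs far more information. Its best approximation ratio is $\Theta(\log m)$ for every fixed $d\ge2$, is still $\Theta(\log m/\log\log m)$ for $d=m^c$ with fixed $0<c<\frac12$, and is bounded if and only if $d\ge\sqrt m/(\log m)^{O(1)}$. For $2\le d\le\sqrt m$, the best lower bound on the optimal cost computable from the same data has worst-case gap $\Theta(1+\log(m/d^2)/\log\log 2d)$. The hard instances for cost conceal He's leave-one-out family by matching moments. The rules that give the positive results use exhaustive search.
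\end{abstract}

\section{Introduction}

An LLM server with a prefix cache computes the common prefix of two prompts only once. When a prompt is a set of chunks, such as retrieved passages, the server can order each set so as to create common prefixes. He \cite{He26} proved that the best orders come from a binary hierarchy on the requests, in which each cluster lays down the chunks that all its members need. The same paper shows that greedy merging obtains half of the optimal saving, and leaves open how well the cost can be approximated.

Layout is therefore a hierarchical clustering problem, and most clustering methods start from a similarity matrix. The obvious matrix records the length of each request and the overlap of each pair. It determines the output of:
\begin{itemize}
\item single, average and complete linkage on overlap, Jaccard or cosine similarity,
\item recursive sparsest cut on these similarities, and exact optimisation of the objectives of Dasgupta \cite{Das16} or Moseley and Wang \cite{MW17},
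\item the spanning-tree lower bound used in \cite{He26} to assess layouts on full traces.
\end{itemize}

He notes that the true objective depends on intersections of whole clusters, and asks whether sparsest-cut techniques nevertheless carry over. We show that no method working from this matrix can guarantee more than half the saving, or a cost ratio of $o(\log m)$. We then determine how much is gained by also knowing the overlaps of triples, quadruples and larger groups.

\subsection{Contributions}

Suppose the overlaps of all groups of at most $d\ge2$ requests are known, and nothing else. Logarithms are binary, and $\Lambda=\max\{0,\log(m/d^2)\}$. Neither running time nor request length is restricted.

\begin{enumerate}
\item \textbf{The attainable saving} (Section 4). The best guarantee is exactly $\frac12$ from pairs, at least $\frac23$ from triples, and $1-\Theta(1/d^2)$ in general, allowing randomisation.
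\item \textbf{Lower bounds for the cost} (Section 5). Every rule has worst-case ratio $\Omega(\Lambda/\log\min\{d,\log m\})$. Every lower bound on the optimum has worst-case gap $\Omega(\Lambda/\log\log 2d)$.
\item \textbf{A rule with a certificate} (Section 6). One deterministic rule achieves ratio and gap $O(1+\Lambda/\log\log 2d)$. This settles the gap for every $d$, up to constants. It settles the ratio for fixed $d$ and for $d\ge2^{(\log m)^{\Omega(1)}}$, and leaves at most a factor $O(\log\log m)$ in between.
\end{enumerate}

\section{Problem Formulation}

\textbf{Hierarchies.} An instance has chunks $x$ of weight $w(x)>0$ and requests $R_1,\dots,R_m$, which are sets of chunks. Put $S_x=\{i:x\in R_i\}$. The \emph{overlap} of a nonempty $A\subseteq[m]$ is
\[
f(A)=w\Big(\bigcap_{i\in A}R_i\Big)=\sum_x w(x)\,[A\subseteq S_x].
\]
A hierarchy $H$ is a rooted full binary tree with leaf set $[m]$. We identify a node with its set of leaves and call it a cluster. The restriction $H|Z$ has as clusters the nonempty traces $v\cap Z$. Let $t(S,H)$ be the number of maximal clusters contained in $S$, so that
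\begin{equation}\label{eq:t}
t(S,H)=|S|-\#\{v\text{ internal}:v\subseteq S\}.
\end{equation}
Define $\SAV(H)=\sum_{v\text{ internal}}f(v)$ and $\COST(H)=\sum_xw(x)\,t(S_x,H)$. Then
\begin{equation}\label{eq:cost}
\COST(H)=\sum_iw(R_i)-\SAV(H)=f([m])+\sum_{v\ne[m]}\big(f(v)-f(\mathrm{parent}(v))\big).
\end{equation}
In the layout given by $H$, each cluster emits the chunks common to its members that no ancestor has emitted. The structure theorem \cite[Theorem 1]{He26} says that the resulting trie has weight at most $\COST(H)$, and that $\OPT=\min_H\COST(H)$ is the least trie weight over all orderings of the requests. Write $\SAV^*=\max_H\SAV(H)$.

\textbf{Rules and certificates.} A \emph{$d$-wise rule} is any map, possibly randomised, from the numbers $(f(A))_{1\le|A|\le d}$ to hierarchies. A \emph{$d$-wise certificate} is a function $V$ of these numbers that always satisfies $V\le\OPT$. We study three quantities:
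\begin{itemize}
\item $\alpha_d$, the supremum of the $\alpha$ for which some $d$-wise rule has $\mathbb E\,\SAV\ge\alpha\,\SAV^*$ on all instances;
\item $\rho_d(m)$, the infimum of the $\rho$ for which some $d$-wise rule has $\mathbb E\,\COST\le\rho\,\OPT$ on all instances with at most $m$ requests;
\item $\gamma_d(m)$, the infimum of the $\gamma$ for which some $d$-wise certificate has $\OPT\le\gamma V$ on all instances with at most $m$ requests.
\end{itemize}

\textbf{Twins.} Instances with the same overlaps up to order $d$ are \emph{twins}. A rule has the same output distribution on twins. The sum of two instances on the same requests uses disjoint chunks, so overlaps, savings and costs add.

Our lower bounds use finite families of twins with real weights. This loses nothing. View an instance as a vector of nonnegative weights indexed by the sets $S_x$. Families of twins of a given size form a rational polyhedral cone, in which rational points are dense. There are finitely many hierarchies, so we can pass to rational weights with an arbitrarily small change in all ratios. Scaling and splitting chunks then gives unit weights.

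The lower bounds also hold for the actual weight of the trie given by $H$. For each $i$, add a chunk of negligible weight needed by all requests except $i$. Siblings then emit nonempty disjoint sets, so the trie has weight exactly $\COST(H)$, however each cluster orders its chunks.

\section{Two Polynomials and a Counting Bound}

Throughout, $K=4d^2$, $c^\pm=\max\{\pm c,0\}$, and $T_j$ is the Chebyshev polynomial of degree $j$. The three facts in this section are forms of classical results (see Section 7). We prove the versions we need.

\begin{proposition}[extrapolation]\label{p:extra}
There are $p_0,\dots,p_d\in[0,1-1/K]$ and reals $c_0,\dots,c_d$ such that:
\begin{enumerate}
\item[(i)] $q(1)=\sum_ic_iq(p_i)$ for every polynomial $q$ of degree at most $d$;
\item[(ii)] $\sum_ic_i^+\le\frac43$ and $\sum_ic_i^-\le\frac13$;
\item[(iii)] $\sum_ic_ip_i^a\le1$ for every integer $a\ge1$.
\end{enumerate}
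\end{proposition}
\begin{proof}
Take $p_i=(1-1/K)(1+\cos(i\pi/d))/2$, and let $c_i$ be the value at $1$ of the $i$th Lagrange basis polynomial. Then (i) holds and $c_i$ has sign $(-1)^i$. The polynomial $q(p)=T_d(2p/(1-1/K)-1)$ has $q(p_i)=(-1)^i$, so
\[
\sum_i|c_i|=T_d\Big(\frac{K+1}{K-1}\Big)=\cosh\Big(d\ln\frac{2d+1}{2d-1}\Big)\le\cosh(\ln3)=\frac53 .
\]
Together with $\sum_ic_i=1$ this gives (ii). For $q(p)=p^a$, the interpolation remainder $q(1)-\sum_ic_iq(p_i)$ equals $q^{(d+1)}(\xi)\prod_i(1-p_i)/(d+1)!$ for some $\xi\in[0,1]$. It is nonnegative, which is (iii).
\end{proof}

\begin{proposition}[approximate conjunction]\label{p:and}
There is a polynomial $Q_n$ of degree at most $\lceil\sqrt n\rceil$ on $\{0,1\}^n$ that equals $1$ at the all-ones point and lies in $[0,\frac12]$ elsewhere.
\end{proposition}
\begin{proof}
Let $z$ be the number of zeros in the input, let $j=\lceil\sqrt n\rceil$, and put
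\[
Q_n=\frac{1+T_j(1-2(z-1)/n)}{1+T_j(1+2/n)} .
\]
For $z\ge1$ the numerator lies in $[0,2]$, while $T_j(1+2/n)\ge1+2j^2/n\ge3$.
\end{proof}

Rules use polynomials as follows. Suppose $P(S)$ has degree at most $d$ in the indicators $[i\in S]$, and $P(\emptyset)=0$. Expanding into multilinear monomials writes $\sum_xw(x)P(S_x)$ as a linear combination of overlaps of order at most $d$. A $d$-wise rule can therefore compute it.

\begin{proposition}[cluster sizes]\label{p:sizes}
Let $g(p)=\sum_{j\ge1}2^{-j}p^{2^j}$. For every hierarchy on $n$ leaves, every $p\in[0,1]$ and every integer $0\le J\le\log n$,
\[
\sum_{v\ \mathrm{internal}}p^{|v|}\le n\,g(p),\qquad
\sum_{v\ \mathrm{internal}}\min\{|v|,2^J\}\ge nJ .
\]
\end{proposition}
\begin{proof}
We first show that for all $\theta\ge0$,
\begin{equation}\label{eq:hinge}
\sum_{v\text{ internal}}(\theta-|v|)^+\le n\sum_{j\ge1}2^{-j}(\theta-2^j)^+ .
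\end{equation}
Treating each maximal cluster of size at most $\theta$ separately, we may assume $n\le\theta$. The sum $E$ of the internal cluster sizes is also the sum of the leaf depths. All integers $h,i$ satisfy $h\ge i+1-2^{i-h}$. Summing over leaf depths $h$ and using $\sum2^{-h}=1$ gives $E\ge n(i+1)-2^i$. On the interval $2^i\le\theta\le2^{i+1}$, inequality \eqref{eq:hinge} reads $E\ge ni+\theta(n2^{-i}-1)$. This is affine in $\theta$, and we have just proved it at both endpoints.

For $p=e^{-b}$ with $b>0$ we have $p^a=\int_0^\infty(\theta-a)^+b^2e^{-b\theta}\,\mathrm d\theta$. Integrating \eqref{eq:hinge} gives the first claim, and $p\in\{0,1\}$ follows by continuity. Taking $\theta=2^J$ in \eqref{eq:hinge} shows that the second sum is at least $\theta(n-1)-n(\theta-1-J)\ge nJ$.
\end{proof}

\section{The Saving Attainable from Low-Order Overlaps}

\begin{theorem}[saving]\label{t:sav}
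We have $\alpha_2=\frac12$. For every $d\ge2$,
\[
1-\min\Big\{\frac1d,\frac{484}{d^2}\Big\}\;\le\;\alpha_d\;\le\;1-\frac{3}{32d^2}.
\]
\end{theorem}

Section 4.1 proves the upper bounds on $\alpha_d$ and Section 4.2 the lower bounds.

\subsection{A Hidden Direction in a Grid}

Let $B_p$ be the instance on $n$ requests with one chunk of weight $p^{|S|}(1-p)^{n-|S|}$ for each nonempty $S\subseteq[n]$, needed by exactly the requests in $S$. Its overlaps are $p^{|A|}$. For a finitely supported nonnegative measure $\mu$ on $[0,1]$, write $B_\mu=\int B_p\,\mathrm d\mu$ and $g(\mu)=\int g\,\mathrm d\mu$.

\begin{proposition}\label{p:grid}
If $\mu$ and $\nu$ have equal moments of orders $2,\dots,d$ and $g(\mu)>0$, then $\alpha_d\le g(\nu)/g(\mu)$.
\end{proposition}
\begin{proof}
The requests are the $m=n^D$ points of $[n]^D$, with $n$ a power of two. For $j\in[D]$, instance $I_j$ has a private copy of $B_\mu$ on every line in direction $j$, and a private copy of $B_\nu$ on every other axis-parallel line. Request lengths do not depend on $j$. A set of $a\ge2$ requests has overlap zero unless it lies on one such line, and then its overlap is the $a$th moment of $\mu$ or $\nu$. So the $I_j$ are twins.

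Fix a hierarchy. Its maximal internal clusters lying on a line are disjoint, and their subtrees account for all the saving. By Proposition~\ref{p:sizes}, such a subtree with $\ell$ leaves saves at most $\ell g(\mu)$ in the one instance that matches its direction, and at most $\ell g(\nu)$ in the others. The average saving over $j$ is thus at most $m(g(\nu)+g(\mu)/D)$. The same holds in expectation for a rule.

In $I_j$, perfect trees on the lines in direction $j$ save $m\sum_{i=1}^{\log n}2^{-i}\int p^{2^i}\mathrm d\mu$. Now let $n,D\to\infty$.
\end{proof}

\textbf{Pairs.} Take the point masses $\mu=\delta_1$ and $\nu=p^{-2}\delta_p$. As $p\to0$, the ratio $g(p)/p^2$ tends to $\frac12$, so $\alpha_2\le\frac12$. In the limiting instance, each line in the hidden direction shares one chunk, and each pair on any other line has a chunk of its own.

\textbf{Higher orders.} Take $\mu=\delta_1+\sum_ic_i^-\delta_{p_i}$ and $\nu=\sum_ic_i^+\delta_{p_i}$ from Proposition~\ref{p:extra}. Their $a$th moments differ by $1-\sum_ic_ip_i^a$. This is zero for $a\le d$, nonnegative for all $a$, and at least $1-\frac4{3e}>\frac12$ for $a\ge K$. Hence
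\[
g(\mu)-g(\nu)\ge\frac12\sum_{2^j\ge K}2^{-j}\ge\frac1{2K}.
\]
Since $g(\mu)\le\frac43$, we obtain $\alpha_d\le1-3/(8K)=1-3/(32d^2)$.

\subsection{Optimistic Estimates and Random Cuts}

Draw a hierarchy $H$ with its leaves on a line. Each internal node $v$ owns the gap between the last leaf of its left child and the first leaf of its right child. Cutting some gaps divides the leaves into blocks. Restrict $H$ to each block and join the resulting trees arbitrarily. Every node $v$ whose gap is uncut then yields its own internal cluster, namely the trace of $v$ on the block containing that gap.

\textbf{The linear bound.} In an optimal hierarchy, cut every $d$th gap, starting at a random offset. Each node survives with probability $1-1/d$, and its overlap can only grow. So some forest of trees with at most $d$ leaves each saves at least $(1-1/d)\SAV^*$. A $d$-wise rule can find the best such forest, which gives $\alpha_d\ge1-1/d$. For $d=2$ this rule is maximum-weight matching.

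\textbf{The quadratic bound.} We use blocks of length of order $d^2$. Their overlaps can only be overestimated, and we arrange that the random cuts make up for the overestimate.

Assume $d>22$, since otherwise the claim is empty. Let $s=2^J$ be the largest power of two with $11\sqrt s\le d$, so that $s>d^2/242$. For a Boolean sequence $y=(y_1,\dots,y_n)$, let $Q^{(j)}$ be the polynomial of Proposition~\ref{p:and} in its first $\min\{n,2^j\}$ entries. Put
\[
F(y)=y_1\,Q^{(J)}\prod_{j=1}^JQ^{(j)} .
\]
Since $J\le\sqrt s+1$, the degree of $F$ is at most $2+\sqrt s+J+(2+\sqrt2)(\sqrt s-1)\le\frac{11}2\sqrt s$. Also $0\le F\le1$, and $F=1$ on the all-ones sequence. If the first zero of $y$ is preceded by exactly $a<s$ ones, then
\begin{equation}\label{eq:F}
F(y)\le a/(2s).
\end{equation}
Indeed $F=0$ when $a=0$, and otherwise $J-\lfloor\log a\rfloor+1$ of the factors are at most $\frac12$.

For an internal node $v$ and a set $S$, let $y'$ and $y''$ be the indicators of $S$ on the two children of $v$, each read outwards from the gap of $v$. Put $P_v(S)=F(y')F(y'')$. This polynomial has degree at most $d$, vanishes at $\emptyset$, and is at least $[v\subseteq S]$. So the rule can compute
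\[
\widehat{\SAV}(H)=\sum_xw(x)\sum_{v\text{ internal}}P_v(S_x)\ \ge\ \SAV(H).
\]
It picks a drawn hierarchy maximising this estimate. It then cuts every $s$th gap from a random offset, and also cuts each gap independently with probability $1/s$.

Fix $v$ and $S$. Condition on an offset that spares the gap of $v$; such offsets have probability $1-1/s$. Call a side $y\in\{y',y''\}$ \emph{clean} if it has no zero, or if a cut lies between $y_1$ and its first zero. Suppose that zero is preceded by $a$ ones. If $a\ge s$, a periodic cut makes the side clean. If $a<s$, the side is clean with probability at least $1-(1-1/s)^a\ge a/(2s)$. By \eqref{eq:F}, each side is therefore clean with probability at least $F(y)$.

The two sides and the gap of $v$ use disjoint coins. So with probability at least $(1-1/s)^2P_v(S)$, the node $v$ survives and its trace lies in $S$. Summing over nodes and chunks,
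\[
\mathbb E\,\SAV\ge(1-2/s)\max_H\widehat{\SAV}(H)\ge(1-484/d^2)\,\SAV^* .
\]
This completes the proof of Theorem~\ref{t:sav}. \qed

\section{Instances That Hide Their Cost}

\begin{theorem}[lower bounds for the cost]\label{t:lower}
For $m\ge4$ and $2\le d\le m$, with absolute implied constants,
\[
\rho_d(m)=\Omega\Big(1+\frac{\Lambda}{\log\min\{d,\log m\}}\Big),\qquad
\gamma_d(m)=\Omega\Big(1+\frac{\Lambda}{\log\log2d}\Big).
\]
\end{theorem}

The proof takes up this section. Both quantities are at least $1$ and nondecreasing in $m$. We may therefore assume that $m/d^2$ exceeds a large constant, and may round $m$ down by a constant factor. If a rule has ratio $\rho$ on twins $I_1,I_2$, then the sum of its two cost ratios has expectation at most $2\rho$. So a single hierarchy $H$ satisfies
\begin{equation}\label{eq:both}
\COST_{I_j}(H)\le2\rho\,\OPT(I_j)\qquad(j=1,2).
\end{equation}

\subsection{Concealing the Leave-One-Out Family}

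The leave-one-out family $L_n$ has $n$ requests and $n$ unit chunks, with chunk $i$ needed by every request except $i$. Its overlaps are $n-|A|$. The cost of a hierarchy on it is the sum of the leaf depths, because the complement of a leaf decomposes into the siblings along its root path \cite[Theorem 5]{He26}. We can hide this family inside two instances that are cheap whenever few clusters are large.

\begin{proposition}\label{p:hide}
There are instances $X_n,Y_n$ on $n$ requests such that $L_n+X_n$ and $Y_n$ are twins. The overlaps of each of $X_n$ and $Y_n$ satisfy
\[
f(A)\le n+3K,\qquad f(A)-f(A\cup B)\le2\min\{|B|,K\}.
\]
\end{proposition}
\begin{proof}
Start with $X_n=\sum_i\frac{c_i^-}{1-p_i}B_{p_i}$ and $Y_n=\sum_i\frac{c_i^+}{1-p_i}B_{p_i}$. Let $\sigma=\sum_ic_i/(1-p_i)$, so that $|\sigma|\le\frac43K$. For $1\le a\le d$, Proposition~\ref{p:extra}(i) applied to $(1-p^a)/(1-p)$ gives
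\[
\sum_i\frac{c_ip_i^a}{1-p_i}=\sigma-a .
\]
The left side is the difference between the overlaps of $Y_n$ and $X_n$ on a set of size $a$. Add a chunk of weight $|n-\sigma|$ needed by all requests, to $Y_n$ if $n\ge\sigma$ and to $X_n$ otherwise. The difference becomes $n-a$, as required. The two bounds follow from Proposition~\ref{p:extra}(ii), from $1/(1-p_i)\le K$, and from $p_i^a(1-p_i^b)/(1-p_i)\le\min\{b,K\}$.
\end{proof}

For a map $\pi:[m]\to[n]$, let $I^\pi$ be the instance whose $i$th request is request $\pi(i)$ of $I$. Its overlaps are $f(\pi(A))$, so this operation preserves twins and both bounds of Proposition~\ref{p:hide}. Apply \eqref{eq:cost} with $B$ the sibling of $v$. On either $X_n^\pi$ or $Y_n^\pi$, we get
\begin{equation}\label{eq:noise}
\COST(H)\le n+3K+2\sum_{v\in H}\min\{|v|,K\}.
\end{equation}
For a perfect tree the last sum is at most $\log K+3$ per leaf.

\subsection{Small Orders: Two Incompatible Groupings}

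We show that $\rho_d(m)=\Omega(\log m/\log d)$. Take $m$ to be a power of four and $n=\lceil m^{0.9}\rceil$. There are maps $\pi_1,\pi_2:[m]\to[n]$ with
\begin{equation}\label{eq:expand}
|\pi_1(A)|+|\pi_2(A)|\ge\tfrac12\min\{|A|,\sqrt m\}\qquad\text{for all }A\subseteq[m].
\end{equation}
To see this, choose the maps uniformly at random. By monotonicity it suffices to consider $|A|=a\le\sqrt m$. Expose the $2a$ values in turn. Each repeats an earlier value of the same map with conditional probability at most $a/n$, and a violation needs more than $3a/2$ repeats. Some set of size $a$ therefore fails with probability at most
\[
(em/a)^a\,4^a\,(a/n)^{3a/2}\le(4e\,m^{-0.1})^a .
\]
For large $m$ these bounds sum to less than $1$.

Consider the twins
\[
I_1=(L_n+X_n)^{\pi_1}+Y_n^{\pi_2},\qquad I_2=Y_n^{\pi_1}+(L_n+X_n)^{\pi_2}.
\]
For $I_j$, sort the requests by $\pi_j$ and use the perfect tree. Each of the $n$ chunks of $L_n^{\pi_j}$ is needed by the complement of an interval, so it costs at most $2\log m$. With \eqref{eq:noise}, this gives $\OPT(I_j)=O(m\log d)$.

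On the other hand, \eqref{eq:cost} shows that any hierarchy costs $n-m+\sum_{v\text{ internal}}|\pi_j(v)|$ on $L_n^{\pi_j}$. By \eqref{eq:expand} and Proposition~\ref{p:sizes},
\[
\COST_{I_1}(H)+\COST_{I_2}(H)\ge\tfrac14m\log m-2m .
\]
Comparing with \eqref{eq:both} proves the claim, and with it the bound on $\rho_d(m)$ for $d\le\log m$.

\subsection{Large Orders: Chains Against Depth}

The previous bound is only constant when $d$ is a power of $m$. To go further we add a chain of nested requests. The chain favours a deep hierarchy, while the concealed leave-one-out family penalises depth.

\begin{proposition}\label{p:count}
Let $H$ be a hierarchy of height at most $h$ on a linearly ordered set, not necessarily respecting the order. If $t(S,H)\le r$ for every proper initial segment $S$, where $r\ge0$, then $H$ has at most $u^r(1+1/u)^h$ leaves for every $u\ge1$.
\end{proposition}
\begin{proof}
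This is clear for one leaf. Otherwise $r,h\ge1$. Let $A$ and $B$ be the children of the root, with the first element in $A$. A nonempty proper initial segment $S$ has
\[
t(S,H)=t(S\cap A,H|A)+t(S\cap B,H|B),
\]
and the first term is at least $1$. Every nonempty proper initial segment of $A$ or $B$ is the trace of such an $S$. So $H|A$ meets the hypothesis with $(h-1,r)$, and $H|B$ with $(h-1,r-1)$. The two inductive bounds add up to $u^r(1+1/u)^h$.
\end{proof}

Let $N$ be the power of two in $[K,2K)$, and let $M$ be the largest power of two with $n=MN\le m$. Then $M\ge m/(16d^2)$, so $\log(M/3)=\Omega(\Lambda)$. Divide $[n]$ into groups $G_1,\dots,G_M$ of size $N$, and put $\beta=\log K$. The chain instance $C$ has, for each $j\in[M]$, a chunk of weight $N\beta$ needed by $G_{\le j}=G_1\cup\dots\cup G_j$. The twins are
\[
I_1=C+Y_n,\qquad I_2=C+L_n+X_n .
\]
For $I_1$, build a perfect tree on each group and attach the groups one at a time, in order. Every $G_{\le j}$ is a cluster, and the sum in \eqref{eq:noise} is at most $n(\beta+3)+MK$. For $I_2$, use one perfect tree in group order. These hierarchies give
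\begin{equation}\label{eq:opts}
\OPT(I_1)=O(n\beta),\qquad\OPT(I_2)=O(n\beta\log m).
\end{equation}

\textbf{The trade-off.} Suppose $H$ costs at most $rn\beta$ on $C$ and at most $run$ on $L_n$, where $u\ge1$. Pick a shallowest leaf in each group. The numbers $t(G_{\le j},H)$ average at most $r$, and the depths of the picked leaves average at most $ru$. So at least $M/3$ indices $j$ have both $t(G_{\le j},H)\le3r$ and a picked leaf of depth at most $3ru$.

Restrict $H$ to the picked leaves of these indices. Each nonempty initial segment is the trace of a set $G_{\le j}$ with $j$ retained, so it is a union of at most $3r$ clusters. Proposition~\ref{p:count} gives $M/3\le(eu)^{3r}$, that is,
\begin{equation}\label{eq:trade}
r=\Omega\big(\Lambda/\log(eu)\big).
\end{equation}

\textbf{Rules.} By \eqref{eq:both} and \eqref{eq:opts}, a rule of ratio $\rho$ supplies a hierarchy with $r=O(\rho)$ and $u=\beta\log m\le\log^2m$. Hence $\rho=\Omega(\Lambda/\log\log m)$, which is the claimed bound for $d>\log m$.

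\textbf{Certificates.} Apply \eqref{eq:trade} to an optimal hierarchy for $I_2$, with $r=\OPT(I_2)/(n\beta)$ and $u=\beta=2\log2d$. A certificate takes the same value on both twins, so
\[
\gamma_d(m)\ge\OPT(I_2)/\OPT(I_1)=\Omega(r)=\Omega(\Lambda/\log\log2d).
\]
This completes the proof of Theorem~\ref{t:lower}. \qed

\section{A Rule with a Certificate}

\begin{theorem}[upper bound for the cost]\label{t:upper}
Let $2\le d\le m$. On instances with at most $m$ requests, one can compute deterministically from the overlaps of order at most $d$ a hierarchy $H'$ and a number $V\le\OPT$ such that
\[
\COST(H')\le O\Big(1+\frac{\Lambda}{\log\log2d}\Big)\,V .
\]
\end{theorem}

The rule scores every hierarchy using small groups of requests, picks the best, and rebalances it to limit the damage from chunks that the score missed. Fix an integer $2\le s\le m$, to be chosen later, and put
\[
h=\lfloor\log s\rfloor,\qquad\lambda=1+\sqrt h,\qquad\ell=\log(m/s).
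\]
A set \emph{splits} $Z$ if it contains some but not all of $Z$.

\subsection{Rebalancing}

Given a hierarchy $H$ with $n\le m$ leaves, define $H'$ recursively. If $n\le s$, put $H'=H$ and call its leaf set a \emph{piece}. Otherwise let $u$ be a smallest cluster with more than $(1-1/\lambda)n$ leaves. Since $\lambda\ge2$, it is internal. Let $u_1,u_2$ be its children and $W$ its complement. Rebalance $H|u_1$ and $H|u_2$ and join them. If $W\ne\emptyset$, rebalance $H|W$ and join it to the result.

Call a cluster of $H'$ \emph{upper} if it is a union of pieces. Let $\tau(S)$ be the number of maximal upper clusters contained in $S$.

\begin{proposition}\label{p:rebal}
Every cluster $C$ of $H$ splits at most one piece, splits at most $3+2\lambda\ell$ upper clusters, and has $\tau(C)\le2+\ell/\log\lambda$.
\end{proposition}
\begin{proof}
Either $C$ lies in one of $u_1,u_2,W$, or it contains $u$. In each case it splits at most one of the three parts, and its trace on that part is a cluster of the restricted hierarchy. So the recursive calls whose leaf sets are split by $C$ form a chain. This proves the first claim.

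Each step of the chain multiplies the size by at most $1-1/\lambda$. At most $1+\lambda\ell$ of its calls therefore have size above $s$, and each of these creates at most two upper clusters. This proves the second claim.

If $C$ lies in one part, $\tau(C)$ is computed inside that part. If $C$ contains $u$ but not every leaf, $\tau(C)$ is one more than the corresponding count for $C\cap W$. By induction, $\tau(C)$ is at most one plus the number of steps of the chain that enter a part $W$. Each such step divides the size by more than $\lambda$, so there are at most $1+\ell/\log\lambda$ of them.
\end{proof}

\subsection{A Local Score}

A \emph{sampling} of $H$ consists of a residue modulo $h$ and a preferred child at each internal node. Internal nodes whose depth has that residue are \emph{checkpoints}. Let $r(v)$ be the leaf reached from $v$ by following preferred children.

For a leaf put $A_v=v$. For an internal node $v$, let $A_v$ be the union over its children $c$ of $\{r(c)\}$ if $c$ is a checkpoint, and of $A_c$ otherwise. Then $r(v)\in A_v\subseteq v$ and $|A_v|\le2^h\le s$. For a set $S$ of requests, write $z_v=[A_v\subseteq S]$ and define
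\begin{align*}
b(S)&=\sum_{v\text{ checkpoint}}\big([r(v)\in S]-z_v\big),\\
a(S)&=|S|-\sum_{v\text{ internal}}z_v+b(S),\\
e(S)&=\sum_{Z\text{ piece}}\big(t(S\cap Z,H|Z)-[Z\subseteq S]\big),\\
P(S)&=a(S)+h\,b(S)+e(S).
\end{align*}
The \emph{score} of the sampled hierarchy is $\sum_xw(x)P(S_x)$.

\begin{proposition}\label{p:score}
For every hierarchy $H$ and set $S$:
\begin{enumerate}
\item[(i)] a uniformly random sampling has $\mathbb E\,P(S)\le4\,t(S,H)$;
\item[(ii)] every sampling has $t(S,H')\le\kappa P(S)$, where $\kappa=O(1+\ell/\log\lambda)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{(i)} Each term of $b(S)$ is $0$ or $1$. It is $1$ only if $v\not\subseteq S$ and $r(v)\in S$. In that case $r(v)$ lies in a maximal cluster $C\subseteq S$ strictly below $v$. For fixed $C$, the ancestor $v$ that is $j\ge1$ levels higher is a checkpoint with probability $1/h$, and independently has $r(v)\in C$ with probability $2^{-j}$. Hence $\mathbb E\,b(S)\le t(S,H)/h$.

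Since $v\subseteq S$ implies $z_v=1$, identity \eqref{eq:t} gives $a(S)\le t(S,H)+b(S)$.

A piece $Z$ contributes to $e(S)$ only if $S$ splits it. Its contribution is then at most the number of maximal clusters $C\subseteq S$ that meet $Z$, and each of these splits $Z$. By Proposition~\ref{p:rebal}, $e(S)\le t(S,H)$. The three bounds give (i).

\textbf{(ii)} A maximal cluster of $H'$ in $S$ is either upper or strictly inside a piece that $S$ splits. So $t(S,H')=\tau(S)+e(S)$.

Consider the connected components of $\{v:z_v=1\}$ in the tree $H$. Call the highest node of a component its \emph{top}. Call $v$ a \emph{hole} of the component if $z_v=0$ and its parent belongs to the component. Summing $z_v-z_{\mathrm{parent}(v)}$ over all nodes, with value $0$ above the root, gives
\[
\#\text{tops}-\#\text{holes}=|S|-\sum_{v\text{ internal}}z_v .
\]
A hole $v$ must be a checkpoint, since otherwise $A_v\subseteq A_{\mathrm{parent}(v)}\subseteq S$. It also has $r(v)\in S$. Thus $\#\text{holes}\le b(S)$, and consequently $\#\text{tops}\le a(S)$.

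The leaves in a component form a \emph{region} $C\setminus(E_1\cup\dots\cup E_j)$, where $C$ is its top and the $E_i$ are its holes. The regions partition $S$. Take a maximal upper cluster in this region that is not maximal in $C$. Its parent in $H'$ lies in $C$ but not in the region, so the parent is split by some $E_i$ and has only one child inside the region. By Proposition~\ref{p:rebal},
\[
\tau(\text{region})\le2+\ell/\log\lambda+j(3+2\lambda\ell).
\]

A piece contained in $S$ either lies in one region or meets two. In the second case one of their two tops splits it: the tops are disjoint, or one lies inside a hole of the other. So there are at most $\#\text{tops}$ such pieces. These pieces and the maximal upper clusters of the regions cover every piece contained in $S$. Therefore
\[
\tau(S)\le(3+\ell/\log\lambda)\,a(S)+(3+2\lambda\ell)\,b(S).
\]
Finally, $a,b,e\ge0$ and $\lambda/h=O(1/\log\lambda)$, which gives (ii).
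\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $j=\lceil2\log m\rceil$ and
\[
s=\min\big\{m,\ \max\{d,\lfloor(d-1)/j\rfloor^2\}\big\}.
\]
The rule knows $w_{\max}=\max_iw(R_i)$, which is at most $\OPT$. It can estimate $f(A)$ to within $w_{\max}/m^2$ whenever $|A|\le s$. If $s=d$, it knows the value exactly. Otherwise pick $i\in A$ and use the polynomial $[i\in S]\,Q_{|A|}^{\,j}$ in the indicators of $A$. Its degree is at most $d$. It differs from $[A\subseteq S]$ by at most $m^{-2}$, and only when $i\in S$.

By \eqref{eq:t}, a score is a linear combination of overlaps of order at most $s$. The absolute values of its coefficients sum to at most $(7+2h)m\le9m^2$. Every score can thus be estimated to within $9w_{\max}$. The rule finds a hierarchy $H$ and a sampling with the least estimated score $\widehat P$. It outputs $H'$ and $V=(\widehat P+9w_{\max})/22$.

By Proposition~\ref{p:score}(i), some sampling of an optimal hierarchy has score at most $4\,\OPT$. So $\widehat P\le4\,\OPT+9w_{\max}$ and $V\le\OPT$. The true score of the chosen pair is at most $22V$, so Proposition~\ref{p:score}(ii) gives $\COST(H')\le22\kappa V$.

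It remains to bound $\kappa$. Since $s\ge d$, we have $\log\lambda\ge\frac12\log\log2d$. If $d\le m^{1/4}$, then $\ell\le\log m\le2\Lambda$. If $d>m^{1/4}$ and $m$ is large, then $\ell\le\Lambda+O(\log\log m)$ and $\log\log2d=\Omega(\log\log m)$. Bounded $m$ gives bounded $\kappa$. In every case $\kappa=O(1+\Lambda/\log\log2d)$.
\end{proof}

\subsection{Consequences}

\textbf{Certificates at every order.} Theorems~\ref{t:lower} and~\ref{t:upper} give $\gamma_d(m)=\Theta(1+\Lambda/\log\log2d)$ for all $2\le d\le m$. In particular, the best replacement for the spanning-tree bound that uses the same data has worst-case gap $\Theta(\log m)$.

\textbf{Slow improvement of the ratio.} For fixed $d$, $\rho_d(m)=\Theta(\log m)$. For $d=\lfloor m^c\rfloor$ with fixed $0<c<\frac12$, $\rho_d(m)=\Theta(\log m/\log\log m)$. Passing from pairs to all groups of $m^{0.49}$ requests thus gains only a factor of order $\log\log m$.

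\textbf{The threshold for a constant ratio.} If $\rho_d(m)$ is bounded, Theorem~\ref{t:lower} forces $\Lambda=O(\log\log m)$, that is, $d\ge\sqrt m/(\log m)^{O(1)}$. Theorem~\ref{t:upper} gives the converse.

\section{Related Work}

\textbf{Prefix layout.} The hierarchy formulation, the leave-one-out family and the spanning-tree bound are taken from He \cite{He26}. The tightness of $\frac12$ proved there concerns one greedy algorithm. That algorithm inspects intersections of large clusters, so it is not a $2$-wise rule, and Theorem~\ref{t:sav} is a separate obstruction. ContextPilot \cite{CP25} also clusters requests for prefix reuse. It combines pairwise overlaps with chunk positions and cluster intersections, which places it outside our model too.

The underlying optimisation problem is Steiner arborescence in the directed hypercube, or binary Camin--Sokal parsimony. Its complexity with full access to the input is studied in \cite{DJS86,MNN21}, and it also arises in set compression \cite{GHN26}. We know of no earlier bounds for it in terms of the order of the available overlaps.

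\textbf{Clustering from pairwise data.} Recursive sparsest cut approximates Dasgupta's objective \cite{Das16} within $O(\sqrt{\log m})$ \cite{CC17}. Theorem~\ref{t:lower} rules out that guarantee for prefix cost when the similarities are computed from lengths and pairwise overlaps. In phylogenetics, Huson and Steel \cite{HS04} showed that multistate characters can fit one tree perfectly while their pairwise distances fit another. Their result concerns recovery of the tree, whereas ours bound the loss in objective value.

\textbf{Approximate inclusion--exclusion.} Linial and Nisan \cite{LN90} showed that order about $\sqrt m$ is the threshold for estimating the union of $m$ sets from their low-order intersections; see also \cite{KLS96}. Our square-root scale and our use of Chebyshev polynomials come from this work. Proposition~\ref{p:and} is the standard approximation of a conjunction \cite{NS94}, and moment-matching pairs like those of Section 4.1 are standard in statistical lower bounds \cite{WY16}. These results concern the estimation of one number. The additional steps here are twins with no common good hierarchy, and rules that do well although large overlaps remain unknown.

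\textbf{Trees.} Proposition~\ref{p:sizes} is a form of the concave-cost optimality of Huffman trees \cite{GK76}. Proposition~\ref{p:count} uses the binomial trade-off familiar from Bentley and Saxe \cite{BS80}. Cutting a tree every $h$ levels and representing subtrees by leaves follows Borchers and Du \cite{BD97}. The uneven rebalancing follows size--depth trade-offs for formulas \cite{BB94}.

\section{Conclusion}

The saving and the cost of a layout add up to a known total, yet approximating them takes very different amounts of information. Overlaps of order $\Theta(\varepsilon^{-1/2})$ are necessary and sufficient to guarantee a $1-\varepsilon$ fraction of the saving in expectation, however many requests there are. A constant-factor guarantee on the cost needs order $\sqrt m$, up to polylogarithmic factors.

The results have three limits. The positive results use exhaustive search and say nothing about polynomial time. The hard instances have very long requests, so they do not predict behaviour on short retrieval prompts. Finally, the lower bounds do not cover methods that read further information, such as similarities reweighted by chunk frequency or cuts in the chunk hypergraph.

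\subsection{Open Problems}

\begin{enumerate}
\item \textbf{Intermediate orders.} Our bounds on $\rho_d(m)$ do not meet when $d$ grows slowly. At $d=\log m$ they are $\Omega(\log m/\log\log m)$ and $O(\log m/\log\log\log m)$. Is choosing a good hierarchy easier there than certifying its cost?
\item \textbf{Triples.} Theorem~\ref{t:sav} gives $\frac23\le\alpha_3<1$. What is the exact value?
\item \textbf{Short requests.} How do the three quantities behave when every request has at most $k$ unit-weight chunks?
\end{enumerate}

\end{document}
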